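# A Logarithmic Threshold for Exact Clustering with Minimum Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition constrained min-cut problem (PCut) asks for a cheapest cut with at least $s$ nodes on each side. It is NP-hard, but in clustering the bound $s$ serves only to exclude outliers, and the clusters themselves may be much larger. We determine how much larger they must be for the problem to become tractable: the answer is a factor $\Theta(\log n)$. We give a deterministic polynomial-time algorithm that, on every weighted graph, returns a feasible cut costing no more than any cut with $Cs\log(2s)$ nodes on each side. It therefore solves PCut exactly whenever an optimal solution has clusters of that size. Under standard assumptions of parameterized complexity, neither statement holds with a factor $o(\log n)$. For three or more clusters, exact solution remains NP-hard even with a factor $n^{1-\epsilon}$, while a logarithmic factor makes the problem as approximable as multiway cut.

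## I. Introduction

We study when size-constrained minimum cuts can be computed exactly. The global minimum cut of a graph is easy to find, but it often separates only a few outliers. Ratio cut and normalized cut avoid this by rewarding balance, and as a result they can miss small clusters.

Aksoylar, Qian and Saligrama [1] proposed to minimize the cut value alone, subject to a lower bound on cluster sizes. Since this problem is NP-hard, they optimized over candidate cuts produced by spectral clustering on a family of modified graphs. They proved limit formulas for the value of a fixed hyperplane cut, but no guarantee that their candidates include a good solution.

There is a reason to hope for such a guarantee. PCut inherits its hardness from minimum bisection, where the size constraint is tight. In clustering the constraint is meant to be loose: most experiments in [1] set it at 5% of the nodes, below the true cluster sizes. Does a loose constraint make PCut tractable, and how loose must it be?

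**Our contributions:**
We answer both questions, up to a constant factor.

1. If the optimal clusters exceed the bound $s$ by a factor $C\log(2s)$, PCut can be solved exactly in polynomial time. Nothing is assumed about the graph, the imbalance, or the gap to the second-best cut. More generally, on every input our algorithm costs no more than the best cut whose sides are that large.
2. The logarithm is necessary. With a factor $o(\log n)$, the general guarantee would imply $\mathrm{FPT}=\mathrm{W}[1]$, and exact solution would give a randomized fixed-parameter algorithm for Clique.
3. The threshold is special to two clusters. For more clusters, the problem with a logarithmically relaxed size bound has the approximation threshold of multiway cut.

**Related work:**
The published polynomial-time guarantees known to us for general graphs and general size bounds lose a factor in the cut value. Räcke [2] loses $O(\log n)$ and respects the sizes exactly. Arora, Rao and Vazirani [3] lose $O(\sqrt{\log n})$ for balanced cuts, with a constant loss in size. Small sets are treated in [4], [5], and cuts under a budget in [6]. There are algorithms with no loss in value when the cut has few edges [7] or the size bound is constant [8]. Under gap assumptions on expansion, $(1+\epsilon)$-approximations are known for ratio objectives [9], [10]. The constant-factor hardness of uniform sparsest cut [11] excludes a constant in place of the logarithm in our general guarantee.

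Our first linear program is a spreading metric relaxation [12], in a form close to those used for small-set expansion in [4], [5]. We round with the random partitions of Călinescu, Karloff and Rabani [13], analyzed in the manner of [14]. Li [16] used these partitions in directed graphs. Ene, Miller, Pachocki and Sidford [15] gave low-radius decompositions of nearly Eulerian graphs, including residual graphs, and Lemma VI.4 is a relative of their result. Attaching a seed set to a terminal by light edges follows [17].

Our lower bound uses a chain of expanders, modeled on Fox's construction for the bipartite Dilworth theorem [18]. It also uses Picard's reduction from closures to cuts [19], hashing as in color coding [20], and random isolation [21].

Sec. II defines the problem and Sec. III describes the algorithm. Sec. IV states the theorems, and Sec. V concludes. All proofs are in the appendix.

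## II. Partition Constrained Min-Cut (PCut)

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes and nonnegative integer weights, with $w(u,v)=0$ for non-edges. For $S\subseteq V$ write $\bar S=V\setminus S$ and
$$\mathrm{Cut}(S)=\sum_{u\in S,\,v\in\bar S}w(u,v).$$
Call $S$ *$s$-feasible* if $|S|\ge s$ and $|\bar S|\ge s$. Given an integer $1\le s\le n/2$, PCut asks for a set attaining
$$\mathrm{OPT}(s)=\min\{\mathrm{Cut}(S): S\text{ is }s\text{-feasible}\}.\tag{1}$$
In the notation of [1], $s=\lceil\delta n\rceil$. We also use (1) for real arguments, and an empty minimum is $+\infty$.

The cost of a partition into $K$ parts is the weight of the edges between different parts. We write $\mathrm{OPT}_K(s)$ for the least cost when all parts have at least $s$ nodes.

### A. Margin and slack

An instance has **margin** $\gamma$ if some optimal solution has at least $\gamma s$ nodes in every part. For two clusters this says $\mathrm{OPT}(s)=\mathrm{OPT}(\gamma s)$.

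An algorithm has **slack** $\gamma$ if on every instance it returns an $s$-feasible set $S$ with $\mathrm{Cut}(S)\le\mathrm{OPT}(\gamma s)$.

An algorithm with slack $\gamma$ solves every instance with margin $\gamma$ exactly. We prove the upper bound for slack and the lower bound for both notions.

### B. Using maximum flow for PCut

Suppose we knew $s$ nodes on each side of a target cut. One maximum flow computation would then give a feasible cut that is at least as good. What we can compute are sets that lie *mostly* on one side. Used directly, these lose a factor $1+\epsilon$, because a few misplaced nodes can spoil the exact value.

We remove this loss with a linear program whose extreme nodes serve as sources and sinks. If the resulting minimum cut costs more than the program, then the flow accounts for nearly all of the program's cost. The residual graph can then be broken cheaply into many pieces, and one of them is a feasible cut that costs no more than the program.

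## III. Our Algorithm

Set $K=2$ and $\beta=10^{-6}$. Other fixed values are used only for multiway partitions. Choose an integer $r=O(s\log 2s)$ and define $k$ so that
$$\beta r\ge s\bigl(1+\ln(1+2r)\bigr),\qquad k=\lceil 1.2\cdot10^5\,Kr/\beta\rceil.\tag{2}$$
We compete with $\mathrm{OPT}(k)$, so we may assume $n\ge Kk$. A **seed** for a set $S$ is a set $A$ with $|A|=r$ and $|A\setminus S|\le\beta r$.

| **Main Algorithm: PCut from Seed Pairs** |
|:--|
| 1. Compute a family $\mathcal A$ of possible seeds, and one candidate cut. |
| 2. For each pair $A,B\in\mathcal A$: (a) solve a linear program; (b) round its solution to a candidate cut. |
| 3. Return the candidate with the smallest cut value. |

**(1) Seed computation:**
Over pseudometrics $d$ on $V$ and numbers $0\le y_v\le z$, solve
$$
\begin{aligned}
\text{minimize}\quad&\sum_{\{u,v\}}w(u,v)\,d(u,v)\\
\text{subject to}\quad&\sum_v y_v-200Kr\,z\ge1,\\
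&y_v\le\frac1r\sum_{u\in A}d(v,u)\qquad(v\in V,\ A\subseteq V,\ |A|=r).
\end{aligned}\tag{3}
$$
The last constraints can be separated by sorting distances. The ellipsoid method therefore finds, in polynomial time, an optimal solution and an optimal dual solution supported on polynomially many constraints [24, Ch. 6].

Let $\mathcal A$ consist of the sets in those constraints. Keeping only the constraints with $A\in\mathcal A$ does not change the optimal value. Rounding $d$ as in Lemma VI.1 gives the first candidate.

**(2a) Relaxation for a pair of seeds:**
A *quasi-metric* is a function $D\ge0$ with $D(v,v)=0$ and $D(u,v)\le D(u,t)+D(t,v)$. It need not be symmetric. Over quasi-metrics $D$ and vectors $x$, minimize $\sum_{u,v}w(u,v)D(u,v)$, summed over ordered pairs, subject to
$$
\begin{gathered}
D(u,v)-D(v,u)=x_u-x_v,\qquad D(u,v)\le\min\{x_u,1-x_v\}\qquad(u,v\in V),\\
\sum_{u\in B}D(v,u)\ge(1-\beta)r\,x_v,\qquad \sum_{u\in A}D(u,v)\ge(1-\beta)r\,(1-x_v)\qquad(v\in V).
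\end{gathered}\tag{4}
$$
Skip the pair if this is infeasible. If $A$ is a seed for $S$ and $B$ is a seed for $\bar S$, then $x=\mathbf 1_S$ and $D(u,v)=x_u(1-x_v)$ form a feasible solution of value $\mathrm{Cut}(S)$.

**(2b) Obtaining a cut:**
Compute a minimum cut between the $s$ nodes of largest $x$ and the $s$ nodes of smallest $x$. Keep it if its value is at most that of the program. Otherwise partition the residual graph as in Lemma VI.2.

**(3) Selection:**
Every candidate is $s$-feasible. Return the cheapest.

**Remarks:**

1. As in [1], we select the best of a parameterized family of candidates. Here the parameter is a pair of seeds.
2. The constants are large and have not been optimized. We make no claim about practical performance.

## IV. Analysis of PCut

**Theorem IV.1.** *There is an absolute constant $C$ such that the algorithm of Sec. III runs in deterministic polynomial time and returns an $s$-feasible set $S$ with*
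$$\mathrm{Cut}(S)\le\mathrm{OPT}\bigl(Cs\log(2s)\bigr).$$
*In particular, it solves PCut exactly on every instance with margin $C\log(2s)$.*

The proof has two parts.

1. Either the first candidate is already good enough, or $\mathcal A$ contains seeds for both sides of the target cut.
2. Program (4) can be rounded with no increase in value.

The next theorem shows that the logarithm cannot be improved. We read $\gamma(n)=o(\log n)$ in the effective sense: $\gamma(n)\le(\log n)/\omega(n)$ for some computable, nondecreasing, unbounded function $\omega$. Recall that $\mathrm{FPT}=\mathrm W[1]$ holds exactly when $\kappa$-cliques in $N$-node graphs can be detected in time $f(\kappa)N^{O(1)}$ for a computable $f$ [26].

**Theorem IV.2.** *Let $\gamma(n)=o(\log n)$.*

*(a) No deterministic polynomial-time algorithm has slack $\gamma(n)$, unless $\mathrm{FPT}=\mathrm W[1]$.*

*(b) No polynomial-time algorithm solves PCut on all instances with margin $\gamma(n)$, unless $\kappa$-cliques can be detected in randomized time $f(\kappa)N^{O(1)}$.*

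*Both statements hold for unweighted graphs, even when the cut to be matched has at least $n/5$ nodes on each side.*

The reduction also has two parts.

1. A cut problem of polynomial size counts the $\kappa$-cliques in a selected node set, with small error, provided that the set has at most $\Gamma=N^{\Theta(1/\kappa^2)}$ nodes.
2. A chain of $\Theta(\log\Gamma)$ expanders makes any larger selection violate the size constraint, while a selection of $\kappa$ nodes leaves both sides large.

For more clusters the answer is different. In *$K$-terminal multiway cut*, we are given $K$ nodes and seek a cheapest partition into $K$ parts that separates them.

**Theorem IV.3.** *Fix $K\ge3$, $\mu\in[1,2]$ and $\epsilon\in(0,1)$. Consider polynomial-time algorithms that, given $G$ and $s\le n/K$, return a partition into $K$ parts of size at least $s$.*

*(a) If $K$-terminal multiway cut has a polynomial-time $\mu$-approximation, then some such algorithm has cost at most $(1+\epsilon)\mu\,\mathrm{OPT}_K(C's\log 2s)$, where $C'=C'(K,\epsilon)$.*

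*(b) If some such algorithm has cost at most $\mu\,\mathrm{OPT}_K(n^{1-\epsilon}s)$, then $K$-terminal multiway cut has a polynomial-time $\mu$-approximation. Moreover, $K$-way PCut is NP-hard on instances with margin $n^{1-\epsilon}$.*

By [23], part (a) applies with $\mu=12/11$ for $K=3$.

## V. Conclusion

The worst-case difficulty of two-way PCut is governed by the ratio between the optimal cluster size and the size bound, and the transition occurs at order $\log n$. Above it, a polynomial family of candidates always contains an optimal solution, which is what the approach of [1] aims for. Below it, no efficiently generated family has this property, under the assumption of Theorem IV.2(b).

Two questions remain. One is whether a few maximum flow computations can replace the linear programs. The other is whether a constant margin suffices for nearest neighbor graphs of sampled data, which our lower bound does not cover.

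## VI. Appendix: Proofs of Theorems

A *flow* is a function $f$ with $f(u,v)=-f(v,u)$ and $|f(u,v)|\le w(u,v)$. Put $\operatorname{div}f(u)=\sum_vf(u,v)$ and $\operatorname{val}(f)=\sum_u\max\{\operatorname{div}f(u),0\}$. For a quasi-metric $D$, define $\mathrm{Ball}(z,\rho)=\{u:D(z,u)\le\rho\}$ and the *residual cost*
$$\Lambda(D,f)=\operatorname{val}(f)+\sum_{u,v}\bigl(w(u,v)-f(u,v)\bigr)D(u,v).$$
Sums over $u,v$ are over ordered pairs, and sums over $\{u,v\}$ are over unordered pairs.

### Proof of Theorem IV.1

Let $S^*$ attain $\mathrm{OPT}(k)$, with $k$ as in (2). The first candidate is the set $Y_1$ of Lemma VI.1. It is $s$-feasible because its complement contains $Y_2$.

If $S^*$ or its complement has no seed in $\mathcal A$, that lemma gives $\mathrm{Cut}(Y_1)\le\mathrm{Cut}(S^*)$. Otherwise, for some pair $A,B\in\mathcal A$, program (4) has value at most $\mathrm{Cut}(S^*)$. By Lemma VI.2, so does the candidate for that pair. Since $k=O(s\log 2s)$, the theorem follows. ∎

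**Lemma VI.1 (seeds).** *Fix $K\ge2$ and $0<\beta\le10^{-6}$. Let $r,k$ satisfy (2), and let $n\ge Kk$. In polynomial time we can find disjoint sets $Y_1,\dots,Y_K$, each of size at least $s$, with the following property. Every set $S$ with $|S|\ge k$ either has a seed in $\mathcal A$ or satisfies $\sum_i\mathrm{Cut}(Y_i)\le\mathrm{Cut}(S)$.*

*Proof.* Write $N_0=200Kr$. Program (3) is feasible: take $d=2$ off the diagonal and $y_v=z=1$. Let $(d,y,z)$ be an optimal solution, with value $\phi$.

Suppose that $|S|\ge k$ and $S$ has no seed in $\mathcal A$. The cut metric of $S$, with $\beta\mathbf 1_S$ in place of $y$ and $\beta$ in place of $z$, satisfies all constraints indexed by $\mathcal A$. Dividing by $\beta(|S|-N_0)\ge\beta k/2$ makes the first constraint hold too. Hence
$$\phi\le 2\,\mathrm{Cut}(S)/(\beta k).$$
By (2), it suffices to find sets with $\sum_i\mathrm{Cut}(Y_i)\le6\cdot10^4Kr\phi$.

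Let $\eta(v)$ be the average $d$-distance from $v$ to its $r$ nearest nodes, counting $v$ itself. This is the density statistic of [1], evaluated in the metric $d$. It is 1-Lipschitz, and $\eta(v)\ge y_v$. For $\theta\in(0,z]$ put $R_\theta=\{v:\eta(v)\ge\theta\}$ and
$$
\ell_\theta(u,v)=\begin{cases}\dfrac{24\,d(u,v)}{\max\{\eta(u),\eta(v)\}}&\text{if }\max\{\eta(u),\eta(v)\}\ge\theta/2,\\[2mm]0&\text{otherwise.}\end{cases}
$$
Let $D_\theta$ be the shortest-path pseudometric of $\ell_\theta$ on the complete graph. Then
$$\int_0^z\Lambda(D_\theta,0)\,\mathrm d\theta\le96\phi,\qquad\int_0^z(|R_\theta|-N_0)\,\mathrm d\theta\ge\sum_vy_v-N_0z\ge1.$$
So some $\theta$ has $|R_\theta|>N_0$ and $\Lambda(D_\theta,0)\le96\phi|R_\theta|$. There are only $O(n)$ distinct pairs $(R_\theta,\ell_\theta)$, so we can find it.

Let $v\in R_\theta$ and suppose $d(v,u)>\eta(v)/2$. Follow any path from $v$ to $u$ up to its first node at $d$-distance more than $\eta(v)/2$ from $v$. Let $\lambda>\eta(v)/2$ be the $d$-length of this prefix. On each of its steps, the larger value of $\eta$ lies between $\eta(v)/2\ge\theta/2$ and $3\eta(v)/2+\lambda$. The $\ell_\theta$-length of the prefix is therefore at least
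$$\frac{24\lambda}{3\eta(v)/2+\lambda}>6.$$

By the definition of $\eta$, fewer than $r$ nodes have $d(v,u)\le\eta(v)/2$. Thus every $D_\theta$-ball of radius 6 centered in $R_\theta$ has fewer than $r$ nodes. Since $D_\theta$ is symmetric, every node lies in fewer than $r$ balls of radius 3 centered in $R_\theta$.

Apply Lemma VI.3 with $R=R_\theta$, $f=0$ and $m=M=r$. It gives at least $K$ disjoint sets whose average cut value is at most
$$350\cdot96\,(1+\ln2)\,r\phi\le6\cdot10^4\,r\phi.$$
Take the $K$ cheapest. ∎

**Lemma VI.2 (rounding without loss).** *Let $\beta=10^{-6}$ and let $r$ satisfy (2). From a feasible solution of (4) with value $c$, we can find in polynomial time an $s$-feasible set with cut value at most $c$.*

*Proof.* Sort the nodes by $x$. Let $I$ be the top $s$ nodes and $O$ the bottom $s$ nodes, and put
$$\xi=\max\Bigl\{\max_{v\in I}(1-x_v),\ \max_{v\in O}x_v\Bigr\}.$$
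Program (4) is unchanged if we replace $x$ by $1-x$, transpose $D$, and exchange $A$ with $B$. So we may assume $\xi=\max_{v\in O}x_v$. Then $x_v\ge\xi$ for every $v\notin O$.

Let $F$ be the value of a minimum cut between $I$ and $O$. This cut is $s$-feasible, so we are done if $F\le c$. Assume $F>c$.

For each $F'\in[0,F]$ there is a flow $f$ of value $F'$ whose divergence is positive only on $I$ and negative only on $O$. By the first constraint of (4),
$$\sum_{u,v}f(u,v)D(u,v)=\sum_ux_u\operatorname{div}f(u)\ge F'(1-2\xi).$$
Consequently
$$0\le\sum_{u,v}\bigl(w(u,v)-f(u,v)\bigr)D(u,v)\le c-F'(1-2\xi).$$
Taking $F'=F$ shows that $\xi>0$. Now take $F'=c$ and rescale to $D'=6D/\xi$. However small $\xi$ is,
$$\Lambda(D',f)\le c+\frac6\xi\cdot2\xi c=13c.$$

Let $R=B\setminus O$, so that $|R|\ge r/2$. Fix $z\in R$. By (4), the numbers $x_z-D(z,u)$ for $u\in B$ are nonnegative and have sum at most $\beta rx_z$. If $D'(z,u)\le3$, then $D(z,u)\le\xi/2\le x_z/2$. At most $2\beta r$ nodes $u\in B$ can satisfy this.

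Apply Lemma VI.3 to $D'$, $f$ and $R$, with $m=2\beta r$ and $M=r$. Since $|R|\ge400m$, it gives at least two disjoint sets of size at least $s$, so each of them is $s$-feasible. By (2), their average cut value is at most
$$350\cdot\frac{13c}{r/2}\cdot2\beta r\Bigl(1+\ln\bigl(1+\tfrac1{2\beta}\bigr)\Bigr)\le0.3\,c.$$
Return the cheapest. ∎

**Lemma VI.3 (carving).** *Let $D$ be a quasi-metric, $f$ a flow, and $R$ a set of $N$ nodes. Let $m\ge s$ and $N\ge200m$. Suppose that $|\mathrm{Ball}(z,3)\cap R|\le m$ for each $z\in R$, and that each node of $V$ lies in at most $M$ of these $N$ balls. Then in deterministic polynomial time we can find at least $N/(200m)$ disjoint sets, each of size at least $s$, whose average cut value is at most*
$$\frac{350\,\Lambda(D,f)}{N}\max\Bigl\{m\bigl(1+\ln(1+M/m)\bigr),\ s\bigl(1+\ln(1+2M)\bigr)\Bigr\}.$$

*Proof.* Write $\Lambda=\Lambda(D,f)$. Let $U$ consist of the nodes of $R$ that lie in at most $4m$ of the balls. By counting, $|U|\ge3N/4$. Call $z\in U$ *large* if $|\mathrm{Ball}(z,1)\cap U|\ge2s$, and *small* otherwise. Let $P$ be the more numerous class, so $|P|\ge3N/8$.

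In each case we draw the random sets $X_1,\dots,X_t$ of Lemma VI.4, with centers in $P$. We also define a score $Z\le t$ with $\mathbb EZ\ge t/2$. Put $T=\sum_i\mathrm{Cut}(X_i)$. The variable
$$Z/t-T/(4\,\mathbb ET)$$
has mean at least $1/4$. If $\mathbb ET=0$, we omit the second term. An outcome where the variable is at least $1/4$ satisfies
$$Z\ge t/4,\qquad T\le8J\Lambda Z/t,\tag{5}$$
with $J$ as in Lemma VI.4.

We find such an outcome by conditional expectations. The balls change at no more than $n^2$ radii, so we first fix an interval for the radius and then fix the centers in order. Each conditional expectation is a weighted sum of polynomially many probabilities that a given node or pair is first reached by a given center at a given step. Each such probability is an explicit product.

*Large centers.* Take $j=1$ and $t=\lceil|P|/(16m)\rceil$. Then $2tM/|P|\le M/m$, so $J\le1+\ln(1+M/m)$. For each $z\in P$, fix a set $Q(z)\subseteq\mathrm{Ball}(z,1)\cap U$ of size $2s$. Define
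$$Z=\sum_{i=1}^t\Bigl(\frac{|X_i\cap Q(z_i)|}{s}-1\Bigr).$$
A node of $Q(z_i)$ is taken by an earlier center with probability at most $(t-1)\,4m/|P|\le1/4$. Hence $\mathbb EZ\ge t/2$.

Each term of $Z$ is at most 1, and it is negative if $|X_i|<s$. So at least $Z$ of the sets have size at least $s$. By (5), $Z\ge3N/(512m)$, and these sets have average cut value at most $8J\Lambda/t\le342J\Lambda m/N$.

*Small centers.* Take $j=0$ and $t=|P|$, so $J=1+\ln(1+2M)$. Let $Z$ be the number of nodes of $P$ in $\bigcup_iX_i$. Every node drawn as a center is covered, so $\mathbb EZ\ge(1-1/e)t$.

Each $X_i$ contains fewer than $2s$ nodes of $P$. Merge the sets greedily into groups containing between $s$ and $3s$ nodes of $P$, leaving fewer than $s$ covered nodes of $P$ over. By (5), $Z\ge3N/32\ge2s$. So there are at least $Z/(6s)\ge N/(64s)$ groups. Merging does not increase the total cut value, so their average is at most $48J\Lambda s/t\le128J\Lambda s/N$. ∎

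**Lemma VI.4 (partitioning a residual graph).** *Let $D$ be a quasi-metric and $P\subseteq V$ a nonempty set. Suppose each node lies in at most $M$ of the balls $\mathrm{Ball}(z,3)$, $z\in P$. For $j\in\{0,1\}$, independently draw $\rho$ uniformly from $[j,j+1]$ and $z_1,\dots,z_t$ uniformly from $P$. Put*
$$X_i=\mathrm{Ball}(z_i,\rho)\setminus\bigcup_{i'<i}\mathrm{Ball}(z_{i'},\rho),\qquad J=1+\ln(1+2tM/|P|).$$
*Then $\mathbb E\sum_i\mathrm{Cut}(X_i)\le2J\Lambda(D,f)$ for every flow $f$.*

*Proof.* Define $g$ on $[0,1]$ by $g(0)=0$ and $g'(a)=\sum_{i=0}^{t-1}(1-a)^i$. It is increasing and concave. Since $g'(a)\le\min\{t,1/a\}$, we have $g(a)\le1+\ln(1+ta)$.

Let $a_u(\rho)$ be the fraction of $z\in P$ whose ball of radius $\rho$ contains $u$. Let $a_{uv}(\rho)$ be the fraction whose ball contains $u$ or $v$. For $\rho\le3$ both fractions are at most $2M/|P|$, so $g$ is at most $J$ on them.

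Some $X_i$ separates $u$ from $v$ exactly when the first ball to contain either node contains only one of them. Given $\rho$, this has probability
$$(2a_{uv}-a_u-a_v)\,g'(a_{uv})\le2g(a_{uv})-g(a_u)-g(a_v),$$
by concavity. So the separation probability is at most $\alpha(u,v)+\alpha(v,u)$, where
$$\alpha(u,v)=\mathbb E_\rho\bigl[g(a_{uv}(\rho))-g(a_v(\rho))\bigr].$$

We claim that $\alpha(u,v)\le J\,D(u,v)$. This is immediate if $D(u,v)>1$. Otherwise use the triangle inequality, which gives $a_{uv}(\rho)\le a_v(\rho+D(u,v))$. Then
$$\alpha(u,v)\le\int_j^{j+1}\bigl[g(a_v(\rho+D(u,v)))-g(a_v(\rho))\bigr]\,\mathrm d\rho\le D(u,v)\,g(a_v(3))\le J\,D(u,v).$$

The asymmetry of $\alpha$ is a potential difference. With $p(u)=\mathbb E_\rho\,g(a_u(\rho))\in[0,J]$, we have $\alpha(u,v)-\alpha(v,u)=p(u)-p(v)$. Therefore
$$\sum_{u,v}w(u,v)\alpha(u,v)=\sum_{u,v}\bigl(w(u,v)-f(u,v)\bigr)\alpha(u,v)+\sum_up(u)\operatorname{div}f(u)\le J\Lambda(D,f).$$
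Each separated edge is counted at most twice in $\sum_i\mathrm{Cut}(X_i)$. ∎

### Proof of Theorem IV.2

Notation in this proof is independent of the lemmas above. Let $H$ be a graph on a set $U$ of $N$ nodes, divided into independent sets $U_1,\dots,U_\kappa$ with $\kappa\ge2$. Detecting a $\kappa$-clique in such a graph is W[1]-complete [26].

Let $\Gamma$ be the largest power of 4 with $\Gamma^{(\kappa+1)(\kappa+6)}\le N$. We may assume that $N$ exceeds any fixed computable function of $\kappa$, since otherwise exhaustive search suffices. In particular, assume $\Gamma\ge4\kappa$.

**Step 1: counting cliques in a small set.**
A *closure system* consists of Boolean variables, a linear profit, and implications $z\le z'$ between variables. A product of variables with a nonnegative coefficient can be included in the profit. To do so, add a new variable with that coefficient which implies each factor.

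Our system has a variable $z_x$ for each $x\in U$. Let $X=\{x:z_x=1\}$, and let $\mathrm{cl}(X)$ be the number of $\kappa$-cliques in $X$.

Put $R=\Gamma^{\kappa+6}$. Identify $U$ with distinct vectors of the least possible dimension over the field $\mathbb F_R$, and let $\mathcal H$ be the set of all linear forms on that space. Then $|\mathcal H|\le RN$, and two distinct nodes receive the same value under a $1/R$ fraction of the forms.

Fix $h\in\mathcal H$. For each string $p=(c_1,\dots,c_j)$ over $\mathbb F_R$ with $1\le j\le\kappa$, introduce a variable $z_{h,p}$. If $j>1$, it implies the variable of the prefix of length $j-1$. Define:

- $n(p)$, the number of $x\in X\cap U_j$ with $h(x)=c_j$;
- for $j=\kappa$, $e(p)$, the number of edges of $H$ within $\bigcup_i\{x\in X\cap U_i:h(x)=c_i\}$.

With $W_j=\Gamma^{\kappa-j+2}$, the profit for $h$ is
$$\sum_pz_{h,p}\,W_{|p|}\bigl(n(p)-1\bigr)+\sum_{|p|=\kappa}z_{h,p}\Bigl(e(p)-\tbinom\kappa2+1\Bigr).\tag{6}$$
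All nonlinear monomials in (6) have nonnegative coefficients. Let $\pi_h(X)\ge0$ be the maximum of (6) for fixed $X$. We evaluate it for $|X|\le\Gamma$.

Suppose first that $h$ is injective on $X$. The first sum has no positive term. A term of the second sum is at most 1, and it can be positive only when $p$ is the string of values of a clique. Selecting exactly the prefixes of those strings shows that $\pi_h(X)=\mathrm{cl}(X)$.

For arbitrary $h$, we claim that a string $p$ and its extensions together contribute at most $W_{|p|}n(p)$. This is clear if $z_{h,p}=0$. If $z_{h,p}=1$ and $|p|=\kappa$, it follows from $e(p)\le\Gamma^2=W_\kappa$. If $z_{h,p}=1$ and $|p|=j<\kappa$, downward induction bounds the contribution by
$$W_j(n(p)-1)+\Gamma W_{j+1}=W_j\,n(p).$$
Hence $\pi_h(X)\le\Gamma W_1=\Gamma^{\kappa+2}$.

The profit of the whole system is the average of (6) over $h$, minus $|X|/\Gamma$. Let $\pi(X)$ be its maximum for fixed $X$. At most a $\Gamma^2/R$ fraction of the forms fail to be injective on $X$, and $\mathrm{cl}(X)\le\Gamma^\kappa$. So $\pi(\emptyset)=0$, and
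$$\bigl|\pi(X)-\mathrm{cl}(X)+|X|/\Gamma\bigr|\le\Gamma^{-2}\qquad\text{whenever }|X|\le\Gamma.\tag{7}$$
Among sets of size at most $\Gamma$, this has three consequences.

- If $H$ has no $\kappa$-clique, then $\emptyset$ maximizes $\pi$.
- Every $\kappa$-clique has $\pi>0$.
- If the $\kappa$-clique is unique, it maximizes $\pi$.

The system has $O(R^{\kappa+1}N^3)=O(N^4)$ variables. Multiply the profit, and hence $\pi$, by $\Gamma|\mathcal H|$. All coefficients are now integers bounded by $N^{O(1)}$. Here and below, the exponents do not depend on $\kappa$.

**Step 2: the graph.**
Take one node for each variable and two further nodes $\sigma,\tau$. Let $b$ be least such that $\Gamma^b$ is at least the number of these nodes, and put $M=\Gamma^{b+1}$.

Since $M$ is a square, we can construct a $\Delta$-regular multigraph on $M$ nodes whose nontrivial eigenvalues have absolute value at most $\Delta/2$. Here $\Delta$ is an absolute constant: a fixed power of the Margulis graph suffices [25, Sec. 8].

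Add $L=\lfloor\log_\Delta(\Gamma/2\kappa)\rfloor$ layers $V_1,\dots,V_L$ of $M$ nodes each. Join consecutive layers by the bipartite double cover of the expander. Consider subsets of consecutive layers with densities $y$ and $y'$. By the eigenvalue bound, the fraction $\nu$ of the edges between these layers that join the two subsets satisfies
$$|\nu-yy'|\le\tfrac12\sqrt{y(1-y)\,y'(1-y')}.\tag{8}$$

Identify $V_L$ with $\mathbb F_\Gamma^b\times\mathbb F_\Gamma$, and now identify $U$ with distinct vectors of $\mathbb F_\Gamma^b$. For $x\in U$ put
$$P_x=\{(a,\langle a,x\rangle):a\in\mathbb F_\Gamma^b\}\subseteq V_L.$$
Each $P_x$ has density $1/\Gamma$, and any two intersect in density $1/\Gamma^2$. Add to the closure system the implications $z_x\le z_v$ for $v\in P_x$.

For a set $T$ containing $\sigma$ but not $\tau$, let $z$ be its indicator. Let $W$ be one more than the sum of the absolute values of the profit coefficients. We represent the function
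$$-2\,\mathrm{profit}(z)+2W\sum_{\text{implications }z_u\le z_v}z_u(1-z_v)\tag{9}$$
by undirected edges, using the identity $2z_u(1-z_v)=|z_u-z_v|+z_u-z_v$. Each term $W|z_u-z_v|$ becomes an edge of weight $W$. A linear term $az_v$ becomes an edge $v\tau$ of weight $a$ if $a\ge0$, and an edge $\sigma v$ of weight $-a$ otherwise. These edges contribute (9) plus a constant $c_1\ge0$ to $\mathrm{Cut}(T)$.

Give every expander edge weight $W'=W+c_1$. Also join $\sigma$ to each node of $V_1$, and $\tau$ to each node of $V_L$, with weight $\Delta W'$. Parallel weights add. Put $c_0=\Delta W'M$, so that $c_1<c_0/2$.

Regard an expander edge between $v\in V_{l+1}$ and $u\in V_l$ as the implication $z_v\le z_u$. Apply the same identity to these edges. The linear terms telescope, so the chain from $\sigma$ to $\tau$ contributes $c_0$ to $\mathrm{Cut}(T)$, plus $2W'$ for each violated implication. With $c^*=c_0+c_1$, we conclude that
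$$
\begin{aligned}
\mathrm{Cut}(T)&=c^*-2\,\mathrm{profit}(z)&&\text{if all implications hold,}\\
\mathrm{Cut}(T)&>c^*&&\text{otherwise.}
\end{aligned}\tag{10}
$$

Finally, attach $LM$ pendant nodes to $\sigma$ by edges of weight $2c_0$. Then (10) remains valid when $T$ contains all of them. Set $s=13M$. We may assume $L\ge26$. The graph has $n\le(2L+1)M$ nodes, and its size and weights are $N^{O(1)}$.

**Step 3: the cheap cuts.**
Let $X\subseteq U$ with $|X|\le\kappa$. Choose the other variables to attain $\pi(X)$. Let $T$ consist of the true variables, $\sigma$, the pendant nodes, and the layer nodes forced by implications. Its density in each layer is at most $\Delta^L\kappa/\Gamma\le1/2$. Thus $T$ has value $c^*-2\pi(X)$, and it has at least $LM/2\ge n/5$ nodes on each side.

Conversely, let $T\ni\sigma$ be $s$-feasible with $\mathrm{Cut}(T)\le c^*<\frac32c_0$. We show that $\tau\notin T$, that all implications hold, and that $|T\cap U|<\Gamma$.

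All pendant nodes lie in $T$. Let $y_l$ be the density of $\bar T$ in $V_l$. At most $M$ nodes of $\bar T$ lie outside the layers, so
$$\sum_ly_l\ge12.\tag{11}$$

Suppose $\tau\in T$, and put $y_0=y_{L+1}=0$. The chain contributes at least $c_0\sum_{l=0}^L|y_l-y_{l+1}|\ge2c_0\max_ly_l$. So every $y_l$ is below $3/4$. By (8), the edges between $V_l$ and $V_{l+1}$ then contribute at least
$$\frac{c_0}2\bigl(y_l(1-y_l)+y_{l+1}(1-y_{l+1})\bigr)\ge\frac{c_0}8(y_l+y_{l+1}).$$
Summing and using (11) gives $\mathrm{Cut}(T)\ge\frac32c_0$, a contradiction. Hence $\tau\notin T$, and all implications hold by (10).

Suppose $|T\cap U|\ge\Gamma$. Any $\Gamma$ of the sets $P_x$ have a union of density at least $1-\binom\Gamma2/\Gamma^2\ge1/2$. So $y_L\le1/2$. No expander edge joins $\bar T\cap V_l$ to $T\cap V_{l+1}$, and (8) gives
$$4y_l(1-y_{l+1})\le y_{l+1}.$$
By downward induction, $y_l\le y_{l+1}/2$ for all $l<L$. Then $\sum_ly_l\le1$, contradicting (11).

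Combining these facts with Step 1 gives:

- If $H$ has no $\kappa$-clique, then $\mathrm{OPT}(s)=c^*$.
- If $H$ has a $\kappa$-clique, then $\mathrm{OPT}(LM/2)<c^*$.
- If $H$ has at most one $\kappa$-clique, then the instance has margin $L/26$.

To remove the weights, let $q$ be the total weight plus 2. Replace each node by a clique of $q$ nodes, and each edge of weight $a$ by $a$ distinct edges between the corresponding cliques. Multiply all size bounds by $q$. Splitting a clique costs more than the total original weight, so the three conclusions remain valid.

**Step 4: the two claims.**
We have $L=\Omega(\kappa^{-2}\log N)$ and $\log n=O(\log N)$. Hence $\gamma(n)\le L/26$ once $N$ exceeds a computable function of $\kappa$. An algorithm with slack $\gamma(n)$ then returns a cut of value below $c^*$ exactly when $H$ has a $\kappa$-clique. This proves (a).

For (b), we first isolate a clique. Process $U_1,\dots,U_\kappa$ in order. For each part, choose $a$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$ and keep each node independently with probability $2^{-a}$. Delete all edges at the other nodes of the part.

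Suppose that $m\ge1$ nodes of the current part lie in surviving $\kappa$-cliques. If $2m\le2^a<4m$, exactly one of them is kept with probability at least $1/8$. So if $H$ has a $\kappa$-clique, exactly one survives with probability at least $(8\log_2N+16)^{-\kappa}$. The reciprocal of this is at most $f(\kappa)N$ for a computable $f$.

Apply the reduction and run the assumed algorithm for its polynomial time bound. Accept if it outputs a feasible cut of value below $c^*$. This never happens if $H$ has no $\kappa$-clique, and it happens whenever exactly one survives. Repeating $O(f(\kappa)N)$ times proves (b). ∎

### Proof of Theorem IV.3

(a) Take $\beta=\min\{10^{-6},\epsilon/(16K)\}$ and choose $r,k$ as in (2). We may assume $n\ge Kk$. Let $C_1,\dots,C_K$ attain $c=\mathrm{OPT}_K(k)$.

The first candidate consists of the sets $Y_1,\dots,Y_{K-1}$ of Lemma VI.1, together with the remaining nodes, which include $Y_K$. If some $C_i$ has no seed in $\mathcal A$, this partition costs at most $\mathrm{Cut}(C_i)\le c$.

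For the other candidates, try every tuple $A_1,\dots,A_K\in\mathcal A$ and every $\lambda\in\{1,2,4,\dots\}$ up to $1+16\sum_{\{u,v\}}w(u,v)$. Add $K$ terminals, and join the $i$th to each node of $A_i$ with weight $\lambda/r$. Run the multiway cut algorithm. Keep the resulting partition of $V$ if all its parts have at least $s$ nodes. Finally, return the cheapest candidate.

Suppose each $A_i$ is a seed for $C_i$. Then the multiway optimum is at most $c+K\beta\lambda$. A part with fewer than $s\le r/2$ nodes of $V$ would cut terminal edges of total weight more than $\lambda/2$.

If $c>0$, consider $\lambda\in[8c,16c]$. The computed cut has value at most $\mu(1+\epsilon)c\le4c\le\lambda/2$. So its partition is kept and has the required cost. If $c=0$, consider $\lambda=1$. The computed value is at most $1/8$, so the partition is kept and has cost zero in $G$.

(b) Take a multiway cut instance with $N$ nodes, where $N$ is large, and fix an integer $a>2/\epsilon$. Attach $N^a$ pendant nodes to each terminal, by edges heavier than twice the total original weight. Put $s=N+1$. Then $n^{1-\epsilon}s\le N^a$, so $\mathrm{OPT}_K(n^{1-\epsilon}s)$ is at most the multiway optimum.

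A feasible partition costing at most twice that optimum cuts no pendant edge. Each of its parts has more than $N$ nodes, so each contains a pendant node and hence a terminal. The partition is therefore a multiway cut of the same cost. This proves the first claim.

It also shows that the optimal PCut partitions are exactly the optimal multiway cuts, and that all their parts have at least $N^a$ nodes. Multiway cut is NP-hard for every fixed $K\ge3$ [22], which proves the second claim. ∎
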